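# UNIVERSALITY OF CONVERGENCE CONDITIONS FOR EXTRAGRADIENT SOLUTION MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which conditions on parameters can be necessary and sufficient for a solution mapping of variational inequalities to be valid. The problems are unconstrained, and the cost mapping is 1-Lipschitz and $\mu$-strongly monotone, where $\mu\in[0,1)$ is a fixed rational number. We consider explicit multistage extragradient mappings whose coefficients are rational polynomials in a parameter $t\in[0,1]^d$. We prove that the parameter sets on which such a mapping has exactly the solutions as its fixed points, for every cost mapping, are precisely the effectively open sets. Each of these sets is realized by strongly quasi-nonexpansive mappings. Inside the set, their iterates converge weakly for every solvable problem. Outside it, they stall on a single finite-dimensional problem. Consequently, convergence of extragradient schemes with constant rational coefficients is undecidable, even for a fixed number of stages, and the exact bound on a parameter can be a noncomputable number.

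**Keywords.** Extragradient method; Monotone mapping; Quasi-nonexpansiveness; Solution mapping; Undecidability; Variational inequalities.

**2020 Mathematics Subject Classification.** 47J25, 47H05, 65K15, 03D35.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $Q\subset\mathscr H$ be nonempty, closed and convex, and let $A:\mathscr H\to\mathscr H$ be a *cost mapping*. The variational inequality VI$(Q,A)$ reads:

$$\text{Find } q\in Q \text{ such that } \langle Aq,x-q\rangle\ge0,\quad\forall x\in Q.$$

When $A$ is monotone and Lipschitz continuous, many methods iterate a *solution mapping* built from a few values of $A$. Examples are the extragradient method of Korpelevich [10] and the subgradient extragradient methods of Censor et al. [5] and of Kraikaew and Saejung [11]. Recently, Trang, Thanh, Thach and Anh [20] studied

$$T^{\chi,\zeta}x=P_{W_x}\big[x-\chi\zeta A\big(P_{C_x}[x-\chi Ax]\big)\big],$$

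where $C_x$ is the polyhedron of linearized constraints and $W_x$ is a half-space. They show that the fixed points are the solutions, that the mapping is strongly quasi-nonexpansive, and that its iterates converge. Each step requires a few polynomial inequalities on the parameters. What do the exact conditions look like for a general mapping of this kind, and can they be computed?

Performance estimation and related techniques [6, 12, 19] suggest that they can. These techniques replace $A$ by inequalities between its values at the points a method visits. For cocoercive mappings this replacement loses nothing. For monotone Lipschitz mappings, Ryu et al. [15, Section 2.2] gave three points that satisfy all pairwise inequalities but admit no interpolating mapping. The pairwise inequalities have nevertheless been used with success [7], and the lack of an exact substitute is noted in [14, 21]. These works leave open whether the gap affects the convergence of actual schemes.

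We answer both questions for $Q=\mathscr H$, where the solution set is $A^{-1}(0)$. Fix a rational $\mu\in[0,1)$, and let $\mathscr M(\mathscr H)$ be the set of mappings $A:\mathscr H\to\mathscr H$ with

$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Ax-Ay\|\le\|x-y\|,\qquad\forall x,y\in\mathscr H. \tag{1.1}$$

The choice $\mu=0$ gives the monotone mappings with Lipschitz constant normalized to 1. We use the following notions.

- A *family of extragradient mappings* with $s$ stages is given by polynomials $a_{ij},b_j\in\mathbb Q[t]$, $t\in[0,1]^d$, through
$$x_i=x-\sum_{j<i}a_{ij}(t)Ax_j\quad(1\le i\le s),\qquad T_tx=x-\sum_{j=1}^s b_j(t)Ax_j. \tag{1.2}$$
Without constraints, $T^{\chi,\zeta}$ has this form with $s=2$. The inclusion $A^{-1}(0)\subset Fix(T_t)$ always holds.
- The *validity region* of the family is the set of $t$ such that $Fix(T_t)=A^{-1}(0)$ for every $\mathscr H$ and every $A\in\mathscr M(\mathscr H)$.
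- A set $U\subset[0,1]^d$ is *effectively open* if it is the intersection of the cube with the union of a computably enumerable list of open balls, whose centers are rational points of the cube and whose radii are rational.

Our contribution has three parts. *First*, for every effectively open $U$, we construct a family of strongly quasi-nonexpansive mappings whose iterates converge to a solution of every solvable problem exactly when $t\in U$. *Second*, we prove that every validity region is effectively open, so that these regions are completely classified. *Third*, we deduce that convergence is undecidable, that the exact condition can be $t<\Omega$ with $\Omega$ noncomputable, and that some convergent schemes cannot be certified by the inequalities (1.1) at the points they visit.

Undecidability of stability is known for explicitly given systems, such as switched linear systems [4] and polynomial vector fields [9]. In (1.2) the scheme is linear, and the difficulty comes from the class (1.1) alone. Several of our tools are borrowed. Convexity of level sets is the obstruction used in [15]. Cyclic configurations for biconvex sets go back to Aumann and Hart [1] and Tartar [18]. Encoding Diophantine equations by matrix products is a known device [3], and an amplifying matrix is used in [4].

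Section 2 constructs a special cost mapping. Section 3 defines the solution mappings and describes their fixed points. Section 4 contains the convergence and classification theorems, and Section 5 gives examples.

## 2. A Special Cost Mapping

We write $|\cdot|$ for Euclidean norms and $\tau_+=\max\{\tau,0\}$, and we let $0\in\mathbb N$. For $A\in\mathscr M(\mathscr H)$, put

$$M_0=A-\mu I,\qquad M_1=I-A.$$

Both mappings are monotone and 2-Lipschitz, and $M_0+M_1=(1-\mu)I$.

**Definition 2.1.**

- An $n\times n$ matrix $S$ has *margin* $\sigma\ge0$ if $\langle Sz,z\rangle\ge(\mu+\sigma)|z|^2$ for all $z$ and $\|S\|\le1-\sigma$.
- A mapping $\Theta\in\mathscr M(\mathbb R^n)$ is a *patch* if, for some $\sigma>0$, its derivative has margin $\sigma$ almost everywhere outside some ball.
- A subset of a product $X\times Y$ of linear spaces is *biconvex* if all its sections parallel to $X$ or to $Y$ are convex.

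The matrices with a given margin form a closed convex set. By mollification, a Lipschitz mapping belongs to $\mathscr M(\mathbb R^n)$ if and only if its derivative has margin 0 almost everywhere.

**Lemma 2.1.** [2, Chapters 20 and 23] *Let $M:\mathscr H\to\mathscr H$ be monotone and continuous. Then every set $M^{-1}(y)$ is convex. If $x^k\rightharpoonup x$ and $Mx^k\to0$, then $Mx=0$.*

**Lemma 2.2.** [13] *For every computably enumerable $S\subset\mathbb N^l$, there is an integer polynomial $P$ such that $k\in S$ if and only if $P(k,\nu')=0$ for some tuple $\nu'$ of natural numbers.*

The next lemma inserts one mapping into another.

**Lemma 2.3.** *Let $A,\Theta\in\mathscr M(\mathbb R^n)$ have derivatives with margin $\sigma>0$ almost everywhere on the shell $r\le|z-z_0|\le re^{2/\sigma}$, where $r>0$. Then some $\tilde A\in\mathscr M(\mathbb R^n)$ equals $A$ for $|z-z_0|\ge re^{2/\sigma}$ and equals $\Theta$ plus a constant for $|z-z_0|\le r$.*

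*Proof.* Add a constant to $\Theta$ so that $\Theta z_0=Az_0$. Then $|\Theta z-Az|\le2|z-z_0|$. Let $\phi$ equal $1-\frac\sigma2\ln(|z-z_0|/r)$ on the shell, 1 inside it and 0 outside it. Put $\tilde A=A+\phi(\Theta-A)$. On the shell,

$$D\tilde A=(1-\phi)DA+\phi D\Theta+(\Theta-A)\nabla\phi^\top.$$

The sum of the first two terms has margin $\sigma$, and the last term has norm at most $\sigma$. □

Fix positive rationals $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $\alpha>\mu$, and put $\gamma=(\alpha-\mu)/2$. For an orthogonal matrix $O$ with $\langle Oz,z\rangle\ge\alpha|z|^2$ for all $z$, define

$$\Theta_O(z)=O\big((1-\gamma)z+\gamma P_{\mathbb B}z\big), \tag{2.1}$$

where $\mathbb B$ is the closed unit ball. We have $0\preceq DP_{\mathbb B}\preceq I$, and $DP_{\mathbb B}\preceq\frac12I$ for $|z|>2$. Hence $\Theta_O$ is a patch, with margin $\gamma/2$ for $|z|>2$, and $\Theta_O=O$ on $\mathbb B$.

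Now let $\mathbb R^n=X\times Y$ be a product of Euclidean spaces, with points $z=(u,v)$, and set

$$A_0(u,v)=(\mu u,v).$$

We perturb $A_0$ so that it gains a margin away from a prescribed set.

**Lemma 2.4.** *Let $\rho:X\times Y\to[0,\infty)$ be 1-Lipschitz. Suppose that, for some $R_0>0$ and $\lambda\ge1$:*

(i) *$\rho(u,v)\ge\max\{|u|,|v|\}-R_0$;*

(ii) *for $0<\delta\le1/\lambda$ and every $v$, we have $\rho(\cdot,v)\le\lambda\delta$ on the convex hull of $\{u:\rho(u,v)\le\delta\}$, and the same holds with $u$ and $v$ interchanged.*

*Then there are $B_1\in\mathscr M(\mathbb R^n)$ and $c_0>0$ such that $B_1=A_0$ on $\{\rho=0\}$ and $DB_1$ has margin $c_0\min\{1,\rho\}^{2n+6}$ almost everywhere.*

*Proof.* Write $\bar\rho=\min\{1,\rho\}$ and $\varsigma=\bar\rho^{\,n+3}$. For $\theta\in X$ with $|\theta|\le1$ and $\tau\in\mathbb R$, let

$$\omega(\theta,\tau,v)=\min\Big\{1,\ \inf_{u'\in X}\big[\rho(u',v)+(\tau-\langle\theta,u'\rangle)_+\big]\Big\}.$$

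This function is 1-Lipschitz in $v$. By (i), it is continuous and equals 1 for $\tau\ge R_0+1$. Also $\omega(\theta,\tau,v)\le\bar\rho(u,v)$ whenever $\tau\le\langle\theta,u\rangle$. Define

$$F(u,v)=\int_{|\theta|\le1}\theta\int_{-R_0-1}^{\max\{\langle\theta,u\rangle,\,-R_0-1\}}\omega(\theta,\tau,v)^{n+4}\,d\tau\,d\theta .$$

Then $F$ vanishes on $\{\rho=0\}$. Only the values $|\tau|\le R_0+1$ contribute to differences in $v$, so

$$|F(u,v)-F(u,v')|\le C\max\{\varsigma(u,v),\varsigma(u,v')\}\,|v-v'|.$$

By dominated convergence,

$$\partial_uF(u,v)=\int_{|\theta|\le1,\ \langle\theta,u\rangle>-R_0-1}\omega(\theta,\langle\theta,u\rangle,v)^{n+4}\,\theta\theta^\top d\theta .$$

This matrix is symmetric, positive semidefinite and uniformly bounded. In particular, $F$ is Lipschitz.

To bound $\partial_uF$ from below, fix $(u,v)$ with $\rho(u,v)>0$. Put

$$\delta=\frac{\bar\rho(u,v)}{2\lambda},\qquad\varkappa=\frac{\delta}{8R_0+12},\qquad S=\{u':\rho(u',v)\le\delta\}.$$

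We claim that there is $\theta_0$ with $|\theta_0|=\frac12$ such that

$$\langle\theta,u\rangle>-R_0-1\quad\text{and}\quad\omega(\theta,\langle\theta,u\rangle,v)\ge\delta/4\qquad\text{whenever }|\theta-\theta_0|\le\varkappa. \tag{2.2}$$

*Case 1: $S=\emptyset$.* Then $\omega(\cdot,\cdot,v)\ge\delta$, and we take $\theta_0$ with $\langle\theta_0,u\rangle=|u|/2$.

*Case 2: $S\neq\emptyset$.* The compact set $\operatorname{conv}S$ lies in the ball of radius $R_0+1$. By (ii), $\rho(\cdot,v)\le\bar\rho(u,v)/2$ on it. Hence $\Delta:=\operatorname{dist}(u,\operatorname{conv}S)\ge\delta$. Take $\theta_0=(u-P_{\operatorname{conv}S}u)/(2\Delta)$. For $u'\in S$,

$$\langle\theta_0,u-u'\rangle\ge\Delta/2,\qquad|u-u'|\le\Delta+2R_0+2\le(2R_0+3)\Delta/\delta .$$

Thus $\langle\theta,u-u'\rangle\ge\delta/4$ for $|\theta-\theta_0|\le\varkappa$. For $u'\notin S$ we have $\rho(u',v)>\delta$. This proves (2.2).

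The integral of $\theta\theta^\top$ over a ball of radius $\varkappa$ is at least a constant times $\varkappa^{n+2}I$. Therefore, with constants $c,C>0$, almost everywhere

$$c\varsigma^2I\preceq\partial_uF\preceq CI,\qquad\|\partial_vF\|\le C\varsigma .$$

Interchanging $X$ and $Y$ gives a mapping $G$ with values in $Y$ and the corresponding properties. Put $B_1=A_0+\epsilon(F,-G)$, where $\epsilon>0$ satisfies $\epsilon(C+2C^2/c+c/2)\le1-\mu$. By Young's inequality, for all real $a,b$,

$$\epsilon c\varsigma^2a^2-2\epsilon C\varsigma ab+(1-\mu-\epsilon C)b^2\ge\tfrac12\epsilon c\varsigma^2(a^2+b^2). \tag{2.3}$$

Taking for $a,b$ the norms of the two components of a vector $z$, we obtain $\langle DB_1z,z\rangle\ge(\mu+\frac12\epsilon c\varsigma^2)|z|^2$. Next, the norms of the four blocks of $DB_1$ are bounded by the entries of

$$\begin{pmatrix}\mu+\epsilon C&\epsilon C\varsigma\\ \epsilon C\varsigma&1-\epsilon c\varsigma^2\end{pmatrix}.$$

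The norm of this nonnegative symmetric matrix is its largest eigenvalue. By (2.3), that eigenvalue is at most $1-\frac12\epsilon c\varsigma^2$. So we may take $c_0=\epsilon c/2$. □

We now fix an effectively open set $U\subset[0,1]^d$ and encode it in a finite configuration of points.

**The matrices.** Describe each listed ball by $(k_0,k_1,k_2)\in\mathbb N^d\times\mathbb N\times\mathbb N$, with $k_1\ge1$, center $k_0/k_1$ and radius $k_2/k_1$. Let $P$ be the polynomial of Lemma 2.2 for the set of these triples. For $\nu=(k_0,k_1,k_2,\nu')\in\mathbb N^m$, put

$$h(t,\nu)=k_2^2-|k_1t-k_0|^2-k_2^2P(\nu)^2 .$$

If $P(\nu)\ne0$, then $h(t,\nu)\le0$. Hence a point $t$ of the cube lies in $U$ if and only if $h(t,\nu)>0$ for some $\nu\in\mathbb N^m$.

Let $V$ be the space of real polynomials in $\nu$ of degree at most $\deg h$, with the coefficients as coordinates. Denote by $\mathbb D$ its $\ell_1$ unit ball and by $\mathbf 1$ the constant polynomial 1. Let

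$$K=\{\xi\in V:\xi\le0\text{ on }\mathbb N^m\},$$

a closed convex cone, and let $d_K$ be the distance to $K$. For a rational $c_1>0$, define $\xi_t=c_1h(t,\cdot)$ and linear maps on $V$ by

$$(N_i\xi)(\nu)=c_1\xi(\nu_1,\dots,\nu_i+1,\dots,\nu_m)\quad(i\le m),\qquad N_{m+1}\xi=c_1\xi(0)\mathbf 1,\qquad N_{m+2}=16I.$$

Choose $c_1$ so small that $\xi_t\in\mathbb D$ for all $t$ in the cube and $N_i\mathbb D\subset\mathbb D$ for $i\le m+1$. Then:

- (P1) $N_iK\subset K$ for all $i$, and $\mathbf 1\notin K$;
- (P2) if $t\notin U$, then $\xi_t\in K$;
- (P3) if $t\in U$, then some product of $N_1,\dots,N_{m+1}$ maps $\xi_t$ to a positive multiple of $\mathbf 1$.

**The anchors.** Form a directed graph from $m+2$ triangles $o\to i'\to i''\to o$ that share only the vertex $o$. Let $\mathcal V$ and $E$ be its sets of vertices and arcs. Put $N_e=N_i$ for the arc $e=(i'',o)$, and $N_e=I$ for the other arcs. Set

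$$X=(V\times\mathbb R)^E,\qquad Y=\mathbb R^{\mathcal V},\qquad n=\dim X+\dim Y.$$

A point $u\in X$ has blocks $u_e=(\xi_e,\zeta_e)$. Let $[\xi]_e\in X$ have the block $(\xi,1)$ at $e$ and zeros elsewhere. Let $v_p$, $p\in\mathcal V$, be the standard basis of $Y$. For $e=(p,p')$, put $v_e(\tau)=(1-\tau)v_p+\tau v_{p'}$.

The *anchors* are the following finitely many points, where $\xi$ runs through 0 and the vertices of $\mathbb D$:

- (a) $([0]_e,v_p)$, for each arc $e$ and each endpoint $p$ of $e$;
- (b) $([\xi]_e,v_e(2))$, for each arc $e$;
- (c) $(2[\frac12N_e\xi]_{e'}-[\xi]_e,\ v_p)$, for each vertex $p$, arc $e$ entering $p$ and arc $e'$ leaving $p$;
- (d) $([\xi_t]_e,v_o)$, for each arc $e$ leaving $o$.

Their coordinates are rational polynomials in $t$. Fix an arc $e_*$ leaving $o$, and put

$$z_*=([\mathbf 1]_{e_*},v_o),\qquad\mathbf e_0=([\mathbf 1]_{e_*}-[0]_{e_*},0).$$

The vector $\mathbf e_0$ belongs to the standard basis of $\mathbb R^n$. Denote the other members of this basis by $\mathbf e_1,\dots,\mathbf e_{n-1}$.

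**Lemma 2.5.** *If $t\in U$, then every biconvex set $\mathcal Z$ containing the anchors contains $z_*-\tau\mathbf e_0$ for all $\tau\in[0,1]$.*

*Proof.* By convexity in $u$, the points (b) and (c) lie in $\mathcal Z$ for all $\xi\in\mathbb D$. Say that $\xi$ is *reached at* $e=(p,p')$ if $([\xi]_e,v_p)\in\mathcal Z$.

Suppose that $\xi\in\mathbb D$ is reached at $e=(p,p')$. Since $v_{p'}$ is the midpoint of $v_p$ and $v_e(2)$, the point (b) gives $([\xi]_e,v_{p'})\in\mathcal Z$. Averaging this point with (c) shows that $\frac12N_e\xi$ is reached at every arc leaving $p'$.

Apply this three times around the $i$-th triangle. If $\xi\in\mathbb D$ is reached at all arcs leaving $o$, then so is $N_i\xi/8$. By (d) and (P3), some $\tau\mathbf 1$ with $0<\tau\le1$ is reached at these arcs. The last triangle doubles $\tau$ as long as $\tau\le1$, so some $\tau\mathbf 1$ with $\tau\ge1$ is reached. By (a), 0 is reached too. Convexity in $u$ finishes the proof. □

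**Lemma 2.6.** *There is a function $\rho$ satisfying the assumptions of Lemma 2.4 such that $\rho(z_*)>0$ and $\rho$ vanishes at all anchors of all $t\in[0,1]^d\setminus U$.*

*Proof.* For each vertex $p$, define

$$\Pi_pu=\sum_{e\text{ leaves }p}\xi_e+\sum_{e\text{ enters }p}N_e\xi_e,\qquad f_p(u)=\Big|\sum_e\zeta_e-1\Big|+\sum_{e\not\ni p}|u_e|+d_K(\Pi_pu),$$

and $Y_p=\{v_p\}$. For each arc $e$, define

$$f_{e,2}(u)=\Big|\sum_{e'}\zeta_{e'}-1\Big|+\sum_{e'\ne e}|u_{e'}|,\qquad f_{e,1}=f_{e,2}+d_K(N_e\xi_e),\qquad f_{e,0}=f_{e,2}+d_K(\xi_e),$$

and $Y_{e,j}=\{v_e(\tau):j\le\tau\le2\}$ for $j=0,1,2$. Let $\iota$ run through all the indices $p$ and $(e,j)$. Each $f_\iota$ is convex and Lipschitz. Put

$$\rho_0(u,v)=\min_\iota\max\{f_\iota(u),\operatorname{dist}(v,Y_\iota)\}.$$

Write $\lesssim$ for an inequality up to a constant factor that depends only on the construction. Let $e=(p,p')$. By (P1), $d_K(N_e\xi)\lesssim d_K(\xi)$. Moreover, $|\Pi_pu-\xi_e|\lesssim f_{e,2}(u)$ and $|\Pi_{p'}u-N_e\xi_e|\lesssim f_{e,2}(u)$. No other arc joins $p$ and $p'$. Therefore

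$$f_{e,2}\le f_{e,1}\lesssim f_{e,0},\qquad f_{e,2}\le f_p+f_{p'}, \tag{2.4}$$

$$f_p\lesssim f_{e,0}\lesssim f_p+f_{e,2},\qquad f_{p'}\lesssim f_{e,1}\lesssim f_{p'}+f_{e,2}. \tag{2.5}$$

In particular,

$$f_p\lesssim f_\iota\quad\text{whenever }v_p\in Y_\iota. \tag{2.6}$$

Let $\delta>0$ be small. We show that $\rho_0\lesssim\delta$ on the convex hull of each section of $\{\rho_0\le\delta\}$.

*Case 1: $v$ is fixed.* Let $\mathcal I$ be the set of indices with $\operatorname{dist}(v,Y_\iota)\le\delta$, and assume it is nonempty. The $Y_\iota$ are finitely many polytopes. By compactness and Hoffman's error bound [8], for small $\delta$ the sets $Y_\iota$, $\iota\in\mathcal I$, have a common point $v'$ with $|v-v'|\lesssim\delta$.

If $v'=v_p$ for some $p$, put $\iota_*=p$. Otherwise $v'$ has exactly two nonzero coordinates, and they determine an arc $e$. Then all members of $\mathcal I$ have the form $(e,j)$, and we let $\iota_*$ be the one with the largest $j$.

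By (2.6) or (2.4), $f_{\iota_*}\lesssim f_\iota$ for all $\iota\in\mathcal I$. Hence $f_{\iota_*}\lesssim\delta$ on the section and, by convexity, on its hull. Also $\operatorname{dist}(v,Y_{\iota_*})\lesssim\delta$.

*Case 2: $u$ is fixed.* Let $\mathcal I$ be the set of indices with $f_\iota(u)\le\delta$, and assume it is nonempty. The section consists of the points within distance $\delta$ of some $Y_\iota$, $\iota\in\mathcal I$. If $\mathcal I$ is a single vertex, the section is convex and we are done.

Otherwise, since $\sum_e\zeta_e\ge\frac12$, some arc $e=(p,p')$ has $|u_e|\ge1/(2|E|)>\delta$. It follows that

$$\mathcal I\subset\{p,\ p',\ (e,0),\ (e,1),\ (e,2)\}.$$

Either $\mathcal I$ contains some $(e,j)$, or it contains both $p$ and $p'$. In both cases $f_{e,2}(u)\le2\delta$ by (2.4). Give $p$, $p'$ and $(e,j)$ the levels 0, 1 and $j$, and let $j_*$ be the least level in $\mathcal I$. By (2.5), $f_{e,j_*}(u)\lesssim\delta$. All sets $Y_\iota$, $\iota\in\mathcal I$, lie in the convex set $Y_{e,j_*}$. So the hull of the section lies within distance $\delta$ of $Y_{e,j_*}$, as required.

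Let $C_1\ge1$ be a Lipschitz constant of $\rho_0$, and let $R_0$ bound the norms of the anchors for all $t$ in the cube. Then

$$\rho(u,v)=\max\{\rho_0(u,v)/C_1,\ |u|-R_0,\ |v|-R_0\}$$

is 1-Lipschitz and satisfies (i) and (ii) of Lemma 2.4 for a sufficiently large $\lambda$.

The function $f_p$ vanishes at the first components of (a) and (c), and $f_{e,2}$ vanishes at the first component of (b). If $t\notin U$, then $f_o$ vanishes at the first component of (d), by (P2). Finally, $f_o([\mathbf 1]_{e_*})=d_K(\mathbf 1)>0$, so (2.6) gives $\rho(z_*)>0$. □

**Theorem 2.1.** *There are a patch $B\in\mathscr M(\mathbb R^n)$ and a rational $\varepsilon\in(0,1)$ such that $B=A_0$ at all anchors of all $t\in[0,1]^d\setminus U$, and*

$$B(z_*-\varepsilon\mathbf e_0)-B(z_*)=-\varepsilon\mathbf e_0 .$$

*Proof.* Apply Lemma 2.4 to the function $\rho$ of Lemma 2.6. The mapping $B_1$ is a patch, because $\rho\ge1$ outside a ball. On the ball of radius $\rho(z_*)/2$ about $z_*$, we have $\rho\ge\rho(z_*)/2$. So $DB_1$ has some margin $\sigma\in(0,\gamma/2]$ almost everywhere there.

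Choose a rational $\varepsilon\in(0,1)$ with $2\varepsilon e^{2/\sigma}\le\rho(z_*)/2$. Apply Lemma 2.3 at $z_*$, with $r=2\varepsilon$, to $B_1$ and $z\mapsto\varepsilon\Theta_I((z-z_*)/\varepsilon)$. The resulting mapping $B$ agrees with $B_1$ on $\{\rho=0\}$ and outside a ball. Within distance $\varepsilon$ of $z_*$, it equals the identity plus a constant. □

## 3. New Solution Mappings

We now build mappings of the form (1.2) that can stall only when the cost mapping reproduces the configuration of Section 2.

A *test* is a triple $(z,z',i)$ with $z,z'\in\mathbb R^n$ and $i\in\{0,1\}$. We use the following tests:

- $(z,z',0)$ for each pair of anchors with the same second component;
- $(z,z',1)$ for each pair of anchors with the same first component, identically in $t$;
- the final test $(z_*,z_*-\varepsilon\mathbf e_0,1)$.

List them as $(z_j,z_j',i_j)$, $1\le j\le J$. The tests of the first two kinds connect all anchors. Indeed, the anchors with equal second components are joined to each other, the first component $[0]_e$ joins $v_p$, $v_{p'}$ and $v_e(2)$ for each arc $e=(p,p')$, and the graph is connected.

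Put $\mathbf r_0=\mathbf e_0$ and $\mathbf r_k=\alpha\mathbf e_0+\beta\mathbf e_k$ for $1\le k<n$. These unit vectors form a basis of $\mathbb R^n$. Let $\ell^j=(\ell^j_0,\dots,\ell^j_{n-1})$ be the coordinates of $z_j'-z_j$ in this basis. Fix a rational $\kappa>0$ with $\kappa|\ell^j|^2\le1$ for all $j$ and all $t$ in the cube.

Let $O_0=I$, and for $k\ge1$ let $O_k$ be the rotation in the plane of $\mathbf e_0,\mathbf e_k$ with $O_k\mathbf e_0=\mathbf r_k$. Using (2.1) and Theorem 2.1, define the patches

$$\Theta_k=\Theta_{O_k},\qquad\Theta_{n+k}=\Theta_{O_k^{-1}}\quad(0\le k<n),\qquad\Theta_{2n}=B.$$

Choose $\sigma\in(0,\frac{1-\mu}2]$ and $r\ge1$ such that all these patches have margin $\sigma$ almost everywhere for $|z|\ge r$, and $|z_j|,|z_j'|\le r$ for all $j$ and $t$. Fix an integer $R>2re^{2/\sigma}$.

For $A\in\mathscr M(\mathscr H)$ and $x\in\mathscr H$, define $T_tx$ as follows. Here $Z_0,\dots,Z_J$ are linear maps from $\mathbb R^n$ to $\mathscr H$, specified by their values at the vectors $\mathbf r_k$.

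**Step 1.** Put $g=Ax$ and
$$Z_0\mathbf r_k=A(x+kRg+g)-A(x+kRg),\qquad0\le k<n.$$

**Step 2.** For $j=1,\dots,J$, put
$$y_j=x+Z_{j-1}(2nR\mathbf e_0+z_j),\qquad p_j=Z_{j-1}(z_j'-z_j),\qquad D_j(p)=M_{i_j}(y_j+p)-M_{i_j}(y_j),$$
$$Z_j\mathbf r_k=Z_{j-1}\mathbf r_k-\frac\kappa4\,\ell^j_k\,D_j\Big(p_j-\frac14D_j(p_j)\Big),\qquad0\le k<n.$$

**Step 3.** Put
$$w=\frac1n\sum_{k=0}^{n-1}\Big[A\big(x+(n+k)Rg+Z_J\mathbf r_k\big)-A\big(x+(n+k)Rg\big)\Big].$$

**Step 4.** Put
$$T_tx=x-\frac13A\Big(x-\frac34g-\frac14w\Big).$$

By induction, each evaluation point is $x$ plus a linear combination of earlier values of $A$, with coefficients in $\mathbb Q[t]$. Thus $(T_t)$ is a family of the form (1.2), with $s=4n+3J+2$ stages. Note that $D_j(p_j)=0$ implies $Z_j=Z_{j-1}$.

**Lemma 3.1.** *Put $\mathcal N(Z)=\sum_k\|Z\mathbf r_k\|^2$. Then $\|Z_0\mathbf r_k\|\le\|g\|$ for all $k$, and*

$$n\|w\|^2\le\mathcal N(Z_J)\le\mathcal N(Z_0)-\frac{3\kappa}{64}\sum_{j=1}^J\|D_j(p_j)\|^2 .$$

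*In particular, $\|w\|\le\|g\|$.*

*Proof.* The bounds on $Z_0\mathbf r_k$ and $w$ follow from the Lipschitz property of $A$ and the convexity of $\|\cdot\|^2$.

Fix $j$ and write $D=D_j$, $p=p_j$ and $\bar p=p-\frac14Dp$. Monotonicity gives $\langle D\bar p,\bar p\rangle\ge0$, that is, $\langle D\bar p,p\rangle\ge\frac14\langle D\bar p,Dp\rangle$. Since $D$ is 2-Lipschitz, $\|D\bar p-Dp\|\le\frac12\|Dp\|$. Using $\sum_k\ell^j_kZ_{j-1}\mathbf r_k=p$ and $\kappa|\ell^j|^2\le1$, we obtain

$$\begin{aligned}\mathcal N(Z_j)-\mathcal N(Z_{j-1})&=-\frac\kappa2\langle D\bar p,p\rangle+\frac{\kappa^2|\ell^j|^2}{16}\|D\bar p\|^2\\&\le\frac\kappa{16}\big(\|D\bar p-Dp\|^2-\|Dp\|^2\big)\le-\frac{3\kappa}{64}\|Dp\|^2 .\end{aligned}$$

Summing over $j$ finishes the proof. □

**Theorem 3.1.** *For every $t\in[0,1]^d$, $A\in\mathscr M(\mathscr H)$, $q\in A^{-1}(0)$ and $x\in\mathscr H$,*

$$\|T_tx-q\|^2\le\|x-q\|^2-\|T_tx-x\|^2. \tag{3.1}$$

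*Moreover, for every $A\in\mathscr M(\mathscr H)$, the equality $T_tx=x$ implies $w=g$.*

*Proof.* Put $\bar g=\frac34g+\frac14w$, $g'=A(x-\bar g)$ and $y=g-g'$. Then $\|y\|\le\|\bar g\|$, and $\|w\|\le\|g\|$ by Lemma 3.1. Hence

$$\langle g-\bar g,\bar g\rangle=\tfrac1{16}\big(\|g-w\|^2+2\|g\|^2-2\|w\|^2\big)\ge\|g-\bar g\|^2,$$

$$\langle\bar g-y,\bar g\rangle=\tfrac12\big(\|\bar g-y\|^2+\|\bar g\|^2-\|y\|^2\big)\ge\tfrac12\|\bar g-y\|^2 .$$

Since $g'=(g-\bar g)+(\bar g-y)$, adding these inequalities gives

$$\langle g',\bar g\rangle\ge\|g-\bar g\|^2+\tfrac12\|\bar g-y\|^2\ge\tfrac13\|g'\|^2. \tag{3.2}$$

If $T_tx=x$, then $g'=0$. In this case (3.2) yields $\bar g=g$, that is, $w=g$.

If $Aq=0$, monotonicity gives $\langle g',x-q\rangle\ge\langle g',\bar g\rangle$. Therefore

$$\|T_tx-q\|^2=\|x-q\|^2-\tfrac23\langle g',x-q\rangle+\tfrac19\|g'\|^2\le\|x-q\|^2-\tfrac19\|g'\|^2,$$

which is (3.1). □

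**Theorem 3.2.** *The validity region of $(T_t)$ is $U$. More precisely:*

(i) *if $t\in U$, then $Fix(T_t)=A^{-1}(0)$ for every $\mathscr H$ and every $A\in\mathscr M(\mathscr H)$;*

(ii) *there is $A^\sharp\in\mathscr M(\mathbb R^n)$ with $A^\sharp(-\mathbf e_0)=0$ and $A^\sharp(0)=\mathbf e_0$ such that, for this cost mapping, $T_t0=0$ for all $t\in[0,1]^d\setminus U$.*

*Proof.* (i) Let $t\in U$ and $T_tx=x$. By Theorem 3.1, $w=g$, so all inequalities in Lemma 3.1 are equalities. Thus $D_j(p_j)=0$ for all $j$, all $Z_j$ equal one map $Z$, and $\|Z\mathbf e_0\|=\|g\|$.

Define the affine map $\pi(z)=x+Z(2nR\mathbf e_0+z)$. The equalities $D_j(p_j)=0$ say that

$$M_{i_j}(\pi z_j)=M_{i_j}(\pi z_j'),\qquad1\le j\le J. \tag{3.3}$$

Put $\Gamma(z)=A(\pi z)-ZA_0z$. From the definition of $A_0$,

$$\Gamma(z)-\Gamma(z')=\begin{cases}M_0(\pi z)-M_0(\pi z')&\text{if $z,z'$ have the same second component,}\\M_1(\pi z')-M_1(\pi z)&\text{if $z,z'$ have the same first component.}\end{cases} \tag{3.4}$$

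The tests connect all anchors, so (3.3) and (3.4) show that $\Gamma$ takes one value on them. Let $\mathcal Z$ be the corresponding level set of $\Gamma$. By (3.4), each nonempty section of $\mathcal Z$ is an affine preimage of a level set of $M_0$ or $M_1$. By Lemma 2.1, $\mathcal Z$ is biconvex.

Lemma 2.5 now gives $z_*,\,z_*-\varepsilon\mathbf e_0\in\mathcal Z$. These points have the same second component, so

$$M_0(\pi z_*)=M_0(\pi z_*-\varepsilon Z\mathbf e_0).$$

The final test in (3.3) gives the same equality for $M_1$. Adding the two equalities, we get $(1-\mu)\varepsilon Z\mathbf e_0=0$. Hence $Ax=g=0$.

(ii) Start from the mapping $\frac{1+\mu}2I$, whose derivative has margin $\sigma$. The balls of radius $re^{2/\sigma}$ about the points $kR\mathbf e_0$, $0\le k\le2n$, are disjoint. Apply Lemma 2.3 in each of them, and then add a constant. This gives $A^\sharp\in\mathscr M(\mathbb R^n)$ with $A^\sharp(0)=\mathbf e_0$ and

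$$A^\sharp(kR\mathbf e_0+z)-A^\sharp(kR\mathbf e_0)=\Theta_k(z)-\Theta_k(0),\qquad|z|\le r,\quad0\le k\le2n.$$

The case $k=0$ gives $A^\sharp(-\mathbf e_0)=0$.

Let $t\notin U$ and $x=0$. In Step 1 we have $g=\mathbf e_0$ and $Z_0\mathbf r_k=O_k\mathbf e_0=\mathbf r_k$, so $Z_0=I$.

If $Z_{j-1}=I$, then

$$D_j(p_j)=\begin{cases}Bz_j'-Bz_j-\mu(z_j'-z_j)&\text{if }i_j=0,\\z_j'-z_j-(Bz_j'-Bz_j)&\text{if }i_j=1.\end{cases}$$

By Theorem 2.1, this vanishes for each of the three kinds of tests. Thus $Z_J=I$.

In Step 3, every summand equals $O_k^{-1}\mathbf r_k=\mathbf e_0$. So $w=\mathbf e_0$ and $T_t0=-\frac13A^\sharp(-\mathbf e_0)=0$. □

## 4. Extragradient Schemes

We turn to the iteration $x^{k+1}=T_tx^k$. The following lemma applies to every family (1.2).

**Lemma 4.1.** (i) *Let $A\in\mathscr M(\mathscr H)$ and $Ax\ne0$. Then there is $\tilde A\in\mathscr M(\mathbb R^s)$ with $|\tilde A0|=1$ whose mapping $\tilde T_t$ satisfies $|\tilde T_t0|=\|T_tx-x\|/\|Ax\|$.*

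(ii) *If $t$ lies in the validity region, then there is $\eta_t>0$, independent of $\mathscr H$, $A$ and $x$, such that $\|T_tx-x\|\ge\eta_t\|Ax\|$.*

*Proof.* (i) Replacing $A$ by $y\mapsto A(x+\|Ax\|y)/\|Ax\|$, we may assume that $x=0$ and $\|A0\|=1$. The span $\mathscr H_0$ of $Ax_1,\dots,Ax_s$ contains all $x_i$. The mapping $P_{\mathscr H_0}A|_{\mathscr H_0}$ belongs to $\mathscr M(\mathscr H_0)$ and has the same values at these points. Identify $\mathscr H_0$ with a subspace of $\mathbb R^s$, and take the direct sum with the identity on its orthogonal complement.

(ii) By the Arzelà–Ascoli theorem, $\{\tilde A\in\mathscr M(\mathbb R^s):|\tilde A0|=1\}$ is compact under locally uniform convergence. The function $\tilde A\mapsto|\tilde T_t0|$ is continuous and positive on this set. Let $\eta_t$ be its minimum and apply (i). □

**Theorem 4.1.** *Let $\mu\in[0,1)$ be rational and let $U\subset[0,1]^d$ be effectively open. There is a family (1.2) that satisfies (3.1) for all $t$ and has the following properties.*

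(i) *Let $t\in U$ and let $A\in\mathscr M(\mathscr H)$ have a zero $q$. For every $x^0$, the sequence $x^{k+1}=T_tx^k$ converges weakly to a zero of $A$, and*
$$\min_{0\le j<k}\|Ax^j\|\le\frac{\|x^0-q\|}{\eta_t\sqrt k},\qquad\|x^{k+1}-q\|^2\le(1-\eta_t^2\mu^2)\|x^k-q\|^2,$$
*where $\eta_t>0$ does not depend on $\mathscr H$, $A$ or $x^0$. In particular, the convergence is linear when $\mu>0$.*

(ii) *There are a cost mapping $A^\sharp\in\mathscr M(\mathbb R^n)$ that has a zero, and a point $x^0$ that is not a zero, such that $x^k=x^0$ for all $k$ and all $t\in[0,1]^d\setminus U$.*

*Proof.* Take the family of Section 3. Assertion (ii) is Theorem 3.2(ii). For $t\in U$, Theorem 3.1, Theorem 3.2(i) and Lemma 4.1 give

$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2-\eta_t^2\|Ax^k\|^2,\qquad\forall q\in A^{-1}(0).$$

Summation yields the first estimate and $Ax^k\to0$. The second estimate follows from $\|Ax^k\|\ge\mu\|x^k-q\|$.

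The limit of $\|x^k-q\|$ exists for every zero $q$. By Lemma 2.1, every weak sequential cluster point is a zero. Opial's lemma [2, Lemma 2.39] gives weak convergence. □

We next show that no other validity regions occur.

**Theorem 4.2.** *Let $\mu\in[0,1)$ be rational. A set $U\subset[0,1]^d$ is the validity region of a family (1.2) if and only if it is effectively open.*

*If $\mu>0$, the effectively open sets are also exactly the convergence regions of the families that satisfy (3.1) for all $t$. Here the convergence region is the set of $t$ for which the iterates converge to the solution for every $\mathscr H$, $A\in\mathscr M(\mathscr H)$ and $x^0$.*

*Proof.* Theorem 3.2 realizes every effectively open set. Conversely, fix a family and a computable enumeration $c_1,c_2,\dots$ of $\mathbb Q^s$. For $l\ge0$, let $\Sigma_l$ be the set of $t\in[0,1]^d$ for which there are $g_1,\dots,g_s,w_1,\dots,w_l\in\mathbb R^s$ with the following properties:

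- $|g_1|=1$ and $\sum_jb_j(t)g_j=0$;
- with $x_i=-\sum_{j<i}a_{ij}(t)g_j$, any two of the pairs $(x_i,g_i)$, $(c_k,w_k)$ satisfy (1.1).

The inequalities $|g_i-g_1|\le|x_i|$ bound the $g_i$ inductively, and $|w_k-g_1|\le|c_k|$. Hence $\Sigma_l$ is compact. It is defined by a first-order formula over the reals, with rational coefficients, that can be computed from $l$.

If $t$ is outside the validity region, then Lemma 4.1(i) shows that $t\in\Sigma_l$ for every $l$.

Conversely, let $t\in\bigcap_l\Sigma_l$. A diagonal argument gives vectors $g_i$ and $w_k$, $k\ge1$, that satisfy all the conditions at once. The assignment $c_k\mapsto w_k$ extends by continuity to some $A\in\mathscr M(\mathbb R^s)$. Since $|g_i-w_k|\le|x_i-c_k|$ for all $k$, we have $Ax_i=g_i$. Thus $T_t0=0$ and $A0\ne0$, so $t$ is outside the validity region.

The validity region is therefore $\bigcup_l([0,1]^d\setminus\Sigma_l)$. By Tarski's decision procedure [17], we can decide whether a rational ball misses $\Sigma_l$. Listing all balls with rational radius and rational center in the cube that miss some $\Sigma_l$ proves that the region is effectively open.

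Finally, let $\mu>0$, so that every $A$ has a unique zero, and let the family satisfy (3.1). Inside the validity region, the proof of Theorem 4.1(i) gives convergence. Outside it, some fixed point is not a solution. Hence the two regions coincide. □

## 5. Examples

Throughout this section, $\mu\in[0,1)$ is any fixed rational number, $d=1$, and $H\subset\{1,2,\dots\}$ is a computably enumerable set that is not decidable. We call a scheme *convergent* if its iterates converge weakly to a solution for every $\mathscr H$, every $A\in\mathscr M(\mathscr H)$ with a zero, and every starting point.

**Example 5.1 (Undecidability).** Let $U$ be the union of the open intervals with center $2^{-j}$ and radius $2^{-j-2}$, $j\in H$. Then $2^{-j}\in U$ if and only if $j\in H$. In the family of Theorem 4.1, the mapping $T_{2^{-j}}$ has rational coefficients computable from $j$, and its number of stages $s$ does not depend on $j$.

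Hence, for this fixed $s$, no algorithm decides from the rational coefficients of an $s$-stage extragradient mapping whether the scheme is convergent. The same holds for the question whether its fixed points are always the solutions. Both statements remain true under the promise that the mapping satisfies (3.1).

**Example 5.2 (A noncomputable parameter bound).** The number $\Omega=\sum_{j\in H}4^{-j}$ is not computable, but it is the limit of a computable increasing sequence of rationals, as in Specker's construction [16]. So $[0,\Omega)$ is effectively open. Theorem 4.1 gives a single family, specified by finitely many rational numbers, for which

$$\text{the scheme }x^{k+1}=T_tx^k\text{ is convergent}\iff0\le t<\Omega .$$

This cannot happen for the validity region of a family over the 1-cocoercive cost mappings. For that class, the pairwise inequalities characterize the possible values [15, Section 2.1]. By quantifier elimination [17], the region is then a finite union of points and intervals with algebraic endpoints.

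**Example 5.3 (Convergence that pairwise inequalities do not show).** Take the family of Example 5.2 and the set $\Sigma_0$ from the proof of Theorem 4.2. The set $[0,1]\setminus\Sigma_0$ is semialgebraic over $\mathbb Q$ and contained in $[0,\Omega)$. If it is nonempty, its supremum is algebraic and thus smaller than $\Omega$. So some rational $t<\Omega$ belongs to $\Sigma_0$.

For this $t$ the scheme is convergent. Yet there are stage data satisfying all the inequalities (1.1), with $g_1\neq0$ and $g_s=0$. These data describe an iteration that stands still at a nonsolution, with $x_s$ playing the role of a solution. They can be repeated at every iteration. Therefore convergence cannot be derived from (1.1) at the evaluation points and a solution, however many iterations are used.

We conclude with the scope of these results. They concern unconstrained problems and mappings with many stages, so they do not affect the analysis of short schemes such as the one in [20]. We have classified validity regions for all rational $\mu\in[0,1)$, but convergence regions only for $\mu>0$ and families satisfying (3.1). We do not know the least number of stages at which undecidability appears, nor whether quasi-nonexpansiveness of the mappings (1.2) is itself decidable.
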